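# Sharp worst-case complexity of cubic regularization with frozen subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FAR2 method of Bellavia, Palitta, Porcelli and Simoncini minimizes a cubic model over a reused Krylov subspace and takes the resulting multiplier as the shift of a regularized Newton step. That step is used only if its length, relative to the subspace step, lies between two safeguards $c\le 1\le C$. We determine how the worst-case complexity depends on them. The other parameters are fixed, arithmetic is exact, and the dimension is arbitrary. The Hessian, its Lipschitz constant and the initial gap are bounded by a sufficiently large constant. Reaching gradient norm $\epsilon$ then takes
$$\Theta\big(\min\{\epsilon^{-2},\ (C+\sqrt{C/c}\,)\,\epsilon^{-3/2}\}\big)$$
iterations in the worst case. Thus FAR2 converges with neither safeguard, but needs both to improve on steepest descent. For the second-order variant with fixed finite $C$ we obtain the sharp dependence on $c$. At $c=0$ the complexity is $\Theta(\epsilon^{-8/5}+\epsilon_H^{-4})$, where $\epsilon_H$ is the curvature tolerance. With $C=\infty$, this variant can need a number of iterations exponential in $\epsilon_H^{-3}$.

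**Key words.** Cubic regularization, frozen Krylov subspaces, regularized Newton steps, lower complexity bounds

**AMS subject classifications.** 49M37, 65K05, 90C60

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is smooth, bounded from below and possibly nonconvex. At an iterate $x_k$ with gradient $g_k$ and Hessian $H_k$, the adaptive regularization method AR2 approximately minimizes
$$m_k(s)=T_k(s)+\tfrac13\sigma_k\|s\|^3,\qquad T_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks.\tag{1.2}$$
It reaches $\|g_k\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations. Its second-order version also reaches $\lambda_{\min}(H_k)\ge-\epsilon_H$ in $O(\epsilon^{-3/2}+\epsilon_H^{-3})$ iterations [9, 12].

To save matrix factorizations, Bellavia, Palitta, Porcelli and Simoncini [1] introduced FAR2. Its *predictor* $\widehat s_k$ minimizes $m_k$ over a small subspace inherited from earlier iterations. If the predictor is inaccurate, the method tries the *corrector*
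$$s_k=-(H_k+\lambda_kI)^{-1}g_k,\qquad \lambda_k=\sigma_k\|\widehat s_k\|,\tag{1.3}$$
subject to a curvature test and to
$$c\,\|\widehat s_k\|\le\|s_k\|\le C\,\|\widehat s_k\|.\tag{1.4}$$
The safeguards $c$ and $C$ are called $C_{\rm low}$ and $C_{\rm up}$ in [1].

The proof of [1, Theorem 4.5] gives $O(C^3c^{-2}\epsilon^{-3/2})$ iterations. The experiments there use $c=10^{-20}$ and $C=10^{20}$, for which $C^3c^{-2}=10^{100}$. One may hope that this factor is an artifact of the analysis, and that the predicted shift gives the optimal order by itself.

We settle this question for $0\le c\le1\le C\le\infty$. The following results hold for small tolerances, in the setting of section 2.2.

* The worst-case number of FAR2 iterations is of order $\min\{\epsilon^{-2},(C+\sqrt{C/c})\epsilon^{-3/2}\}$, uniformly in $c$, $C$ and the maximal Krylov dimension (Theorem 5.4).
* Let $C\ge\epsilon^{-1/2}$, and let the maximal Krylov dimension be at most a constant times $\epsilon^{-2/3}$. Then order $\epsilon^{-2}$ iterations can be needed even if the subspace is rebuilt at every iteration. On the same function, AR2 with exact steps stops after one iteration (Theorem 6.1).
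* For fixed finite $C$, the second-order variant FAR2-SO has worst-case complexity of order
$$\min\{c^{-1/2}\epsilon^{-3/2},\epsilon^{-8/5}\}+\min\{c^{-2}\epsilon_H^{-3},\epsilon_H^{-4}\}$$
(Theorem A.1). For $C=\infty$ it is at least exponential in $\epsilon_H^{-3}$ (Theorem A.3).

**Related works.** Cartis, Gould and Toint showed that the bounds for AR2 are essentially sharp [4, 6]. The order $\epsilon^{-3/2}$ is a lower bound for a wide class of Newton-like methods [8], and for all second-order methods in high dimension [3]. These bounds do not distinguish FAR2 from AR2. Several methods keep the optimal order with quadratic regularization. They do so through a cubic descent test [2], or through conditions relating the shift to the step length [10], which resemble (1.4).

The closest examples to ours are those on which unregularized Newton steps need order $\epsilon^{-2}$ iterations: that of Cartis, Gould and Toint [7] and the recent "Newton chain" of Jiang, Marumo, Jiang and Takeda [11]. As in [11], most of our examples repeat the same gradient and Hessian along a chain of iterates. The new difficulty is that the shift in (1.3) is positive and is dictated by a subspace minimizer. That minimizer must fail its accuracy test at every iteration, while the corrector passes (1.4). Our upper bounds follow the decrease-and-count scheme of [1, 9], with new estimates that do not use the safeguards.

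**Outline.** Section 2 recalls the method, and section 3 proves the first-order upper bound. Section 4 builds functions with prescribed derivatives, which section 5 uses to prove sharpness. Section 6 treats refreshed subspaces, and section 7 concludes. Appendix A covers second-order points.

**Notation.** Norms are Euclidean or induced by the Euclidean norm, $e_i$ is the $i$th coordinate vector, and $\mathcal K_j(H,g)=\operatorname{span}\{g,Hg,\dots,H^{j-1}g\}$. We set $1/0=\infty$.

The *basic parameters* are $\eta_1,\eta_2,\gamma_1,\gamma_2,\theta_1,\theta_2,\sigma_0,\sigma_{\min}$, defined below. We write $a\lesssim b$ if $a\le Kb$, where $K$ depends only on the basic parameters and, in upper complexity bounds, on the constant $L$ of section 2.2. We write $a\asymp b$ if $a\lesssim b\lesssim a$. "Small" means below a threshold depending only on the basic parameters.

## 2. Preliminaries

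### 2.1. The projected secular equation

We drop the index $k$ in this subsection. The following is [5, Theorem 3.1], applied on a subspace.

**Theorem 2.1.** *Let $\mathcal W$ be a subspace containing $g$, let $\widehat s\in\mathcal W$, and put $\lambda=\sigma\|\widehat s\|$. Then $\widehat s$ minimizes $m$ globally over $\mathcal W$ if and only if*
$$\nabla m(\widehat s)=(H+\lambda I)\widehat s+g\perp\mathcal W$$
*and $H+\lambda I$ is positive semidefinite on $\mathcal W$. If it is positive definite on $\mathcal W$, the minimizer is unique.*

Two of our examples are close to the hard case of this equation.

**Lemma 2.2.** *Suppose that, in an orthonormal basis of a plane $\mathcal W$, the projected Hessian is $\operatorname{diag}(-\mu,h)$ and $g=-(\alpha,p)$, with $\mu,\alpha,p>0$ and $h>-\mu$. Then $\lambda$ is the unique root in $(\mu,\infty)$ of*
$$\frac{\lambda^2}{\sigma^2}=\frac{\alpha^2}{(\lambda-\mu)^2}+\frac{p^2}{(\lambda+h)^2}.\tag{2.1}$$
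*This root is simple and strictly increasing in $\sigma$. Suppose further that $\alpha\downarrow0$ while $(p,h)$ tends to a limit for which $h>-\mu$ and $r=p/(\mu+h)<\mu/\sigma$. Then*
$$\lambda\to\mu,\qquad \widehat s\to\big(\sqrt{\mu^2/\sigma^2-r^2},\ r\big).$$

*Proof.* On $(\mu,\infty)$ the left side of (2.1) has positive derivative, and the right side decreases from $\infty$ to $0$. With Theorem 2.1, this gives the first claims. At any fixed $\lambda'>\mu$, the left side eventually exceeds the right side. Hence $\lambda\to\mu$, and $\|\widehat s\|=\lambda/\sigma$ gives the limit of $\widehat s$. ∎

### 2.2. The FAR2 method

Fix $0<\eta_1<\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\theta_1>0$, $\sigma_0\ge\sigma_{\min}>0$, and a maximal Krylov dimension $d\ge1$. Let $0\le c\le1\le C\le\infty$. The values $c=0$ and $C=\infty$ switch the respective test off. A *cubic step* is a vector $s$ with $m_k(s)<m_k(0)$ and
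$$\|\nabla m_k(s)\|\le\tfrac12\theta_1\|s\|^2.\tag{2.2}$$

**Algorithm 2.1** (FAR2, [1, Algorithms 3.1–3.2]). A refresh is requested at $k=0$. Iteration $k$ proceeds as follows.

1. **Termination.** Stop if $\|g_k\|\le\epsilon$.
2. **Predictor.** If a refresh is requested, minimize $m_k$ over $\mathcal K_j(H_k,g_k)$ for $j=1,2,\dots$, until the minimizer satisfies (2.2) or $j=d$. Store the last space as $\mathcal V$. If no refresh is requested, minimize $m_k$ over $\mathcal V+\operatorname{span}\{g_k\}$. Call the minimizer $\widehat s_k$. If it satisfies (2.2), set $s_k=\widehat s_k$ and go to step 5.
3. **Corrector.** Put $A_k=H_k+\lambda_kI$ and compute (1.3). If $s_k$ exists, $s_k^TA_ks_k>0$ and (1.4) holds, call $s_k$ *admissible* and go to step 5.
4. **Recovery.** If this iteration made a refresh, let $s_k$ be any cubic step. Otherwise end the iteration with $x_k,\sigma_k$ unchanged, and request a refresh for the next one.
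5. **Update.** Put $\delta_k=T_k(0)-T_k(s_k)$ and $\rho_k=(f(x_k)-f(x_k+s_k))/\delta_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise the step is *rejected* and $x_{k+1}=x_k$. Set
$$\sigma_{k+1}=\begin{cases}\max\{\sigma_{\min},\gamma_1\sigma_k\},&\rho_k\ge\eta_2,\\ \sigma_k,&\eta_1\le\rho_k<\eta_2,\\ \gamma_2\sigma_k,&\rho_k<\eta_1.\end{cases}$$

The stored space follows [1, section 5]. The update of $\sigma_k$ is the largest decrease that [1] allows, as in its implementation. All arithmetic is exact. We make the following assumptions.

**AS.1** $f\in C^2(\mathbb R^n)$, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $L$-Lipschitz continuous.

**AS.2** $f(x_0)-\inf f\le L$.

Let $N_1$ be the supremum of the number of iterations over all $n$, all such $(f,x_0)$, and all runs. The upper bounds hold for every $L$. The lower bounds hold for $L\ge L_*$, where $L_*$ depends only on the basic parameters.

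## 3. An upper bound for first-order optimality points

Since $f(x_k)$ is nonincreasing, AS.1 and AS.2 give $\|g_k\|^2\le2L(f(x_k)-\inf f)\le2L^2$. By Theorem 2.1, $-g_k$ is the projection of $(H_k+\lambda_kI)\widehat s_k$ on the predictor's subspace. Therefore
$$(\lambda_k-L)\lambda_k\le\sigma_k\|g_k\|\le(\lambda_k+L)\lambda_k.\tag{3.1}$$
These inequalities will take the place of (1.4) when the safeguards are loose.

**Lemma 3.1 (Estimates for one step).** *Suppose AS.1 holds. A cubic step satisfies*
$$\delta_k\ge\tfrac13\sigma_k\|s_k\|^3,\qquad|\rho_k-1|\le\frac{L}{2\sigma_k},\qquad\|\nabla f(x_k+s_k)\|\lesssim\sigma_k\|s_k\|^2.\tag{3.2}$$
*An admissible corrector satisfies*
$$\delta_k=\tfrac12s_k^TA_ks_k+\tfrac12\lambda_k\|s_k\|^2,\qquad|\rho_k-1|\le\frac{L\|s_k\|}{3\lambda_k},\tag{3.3}$$
$$\|\nabla f(x_k+s_k)\|\le\lambda_k\|s_k\|+\tfrac L2\|s_k\|^2.\tag{3.4}$$

*Proof.* The Taylor errors in $f$ and $\nabla f$ are at most $L\|s_k\|^3/6$ and $L\|s_k\|^2/2$. For a cubic step, combine these with $m_k(s_k)<m_k(0)$, (2.2) and $\sigma_k\ge\sigma_{\min}$. For a corrector, use $g_k=-A_ks_k$ and $s_k^TA_ks_k>0$. ∎

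**Lemma 3.2 (Size of the regularization parameter).** *Under AS.1 and AS.2, $\sigma_k\lesssim\min\{C,\epsilon^{-1}\}$ for $\epsilon\in(0,1)$.*

*Proof.* It suffices to bound $\sigma_k$ when a step is rejected. For a cubic step, (3.2) gives $\sigma_k\lesssim1$.

For a corrector, (3.3) gives $\lambda_k\lesssim\|s_k\|\le C\lambda_k/\sigma_k$, so $\sigma_k\lesssim C$. If $\lambda_k\ge2L$, then $\|s_k\|\le\|g_k\|/L\le\sqrt2$. A rejection therefore implies $\lambda_k\lesssim1$ in every case. Now (3.1) gives $\sigma_k\epsilon<\sigma_k\|g_k\|\lesssim1$. ∎

**Lemma 3.3 (Counting iterations).** *If $S$ of the first $K$ iterations are successful and $\sigma_0,\sigma_K\le\sigma_{\max}$, then $K\lesssim1+S+\log(\sigma_{\max}/\sigma_0)$.*

*Proof.* If $U$ steps are rejected, then $\sigma_0\gamma_1^S\gamma_2^U\le\sigma_{\max}$. No two consecutive iterations end in step 4, so $K\le2(S+U)+1$. ∎

**Theorem 3.4.** *Suppose AS.1 and AS.2 hold and $\epsilon\in(0,1)$. Then*
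$$N_1\lesssim\min\{\epsilon^{-2},\ (C+\sqrt{C/c}\,)\epsilon^{-3/2}\}.$$

*Proof.* Consider a successful iteration with $\|g_{k+1}\|>\epsilon$. For a cubic step, (3.2) and Lemma 3.2 give
$$\delta_k\gtrsim\epsilon^{3/2}\sigma_k^{-1/2}\gtrsim\max\{\epsilon^2,C^{-1/2}\epsilon^{3/2}\}.$$
For a corrector, (3.4) leaves two cases.

**a)** $L\|s_k\|^2\ge\epsilon$. By (3.1), $\lambda_k\gtrsim\epsilon$. By (1.4), $\lambda_k\ge\sigma_{\min}\|s_k\|/C\gtrsim\sqrt\epsilon/C$. Hence
$$\delta_k\gtrsim\lambda_k\epsilon\gtrsim\max\{\epsilon^2,C^{-1}\epsilon^{3/2}\}.$$

**b)** $\lambda_k\|s_k\|\ge\epsilon/2$. Then $\delta_k\ge\epsilon\|s_k\|/4$. By (1.4) and Lemma 3.2,
$$\|s_k\|^2\ge c\lambda_k\|s_k\|/\sigma_k\gtrsim c\epsilon/C.$$
Also, (3.1) gives $\lambda_k\le L+\sqrt{\sigma_k\|g_k\|}$. Consequently,
$$\|s_k\|\ge\frac{\|g_k\|}{2L+\sqrt{\sigma_k\|g_k\|}}\ge\frac{\epsilon}{2L+\sqrt{\sigma_k\epsilon}}\gtrsim\epsilon .$$
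Hence $\delta_k\gtrsim\max\{\epsilon^2,\sqrt{c/C}\,\epsilon^{3/2}\}$.

Each successful iteration lowers $f$ by at least $\eta_1\delta_k$, so AS.2 bounds their number. Lemmas 3.2 and 3.3 give the total, since $\log(1/\epsilon)\le\epsilon^{-3/2}$. ∎

The proof uses only that the predictor's subspace contains $g_k$. It therefore covers the rational Krylov variant of [1], and any additional refreshes.

## 4. Functions with stationary derivatives

Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,1/8]$ and $\psi=0$ on $[1/4,\infty)$. Let $t\le1$, and let $q$ be a quadratic polynomial with
$$|q(y)|\lesssim t^3,\qquad\|\nabla q(y)\|\lesssim t^2,\qquad\|\nabla^2q\|\lesssim t.\tag{4.1}$$
We call $q(x)\psi(\|x-y\|/t)$ a *patch of scale $t$ at $y$*. It equals $q$ within distance $t/8$ of $y$ and vanishes beyond distance $t/4$. By the product rule, its derivative of order $j$ is $\lesssim t^{3-j}$ for $0\le j\le3$, independently of $n$.

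**Lemma 4.1 (Repeating a quadratic model).** *Let $\|u\|=1$ and $0<D\le t\le1$. Let $H$ be symmetric, and suppose*
$$\|H\|\lesssim1,\qquad\|Hu\|\lesssim t,\qquad\|g+(D/t)u\|\lesssim t^2.\tag{4.2}$$
*Let $\|y_i-itu\|\le t^3/8$ for $0\le i\le\lfloor1/D\rfloor$. Then there is a smooth $f$, whose derivatives of orders $0$ to $3$ are $\lesssim1$, such that*
$$f(y_i+s)=-iD+g^Ts+\tfrac12s^THs\qquad\text{for }\|s\|\le t/8.\tag{4.3}$$

*Proof.* Put $P=I-uu^T$. Fix a smooth, compactly supported $\varphi$ with $\varphi(\tau)=\tau$ on $[-2,2]$. The function
$$F(x)=-\varphi(Du^Tx/t)+\tfrac12\psi(\|Px\|/4)\,x^TPHPx$$
has derivatives of orders $0$ to $3$ that are $\lesssim1$.

The balls of radius $t/4$ around the $y_i$ are disjoint. On each of them $F$ equals $Q(x)=-Du^Tx/t+\frac12x^TPHPx$. Let $q_i$ be the quadratic prescribed in (4.3), minus $Q$. It satisfies (4.1) at $y_i$, by (4.2) and $\|H-PHP\|\le2\|Hu\|$. Adding the corresponding patches to $F$ gives $f$. ∎

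We mostly use a special case. Suppose that $t=\|s\|\le1$ and
$$(H+\lambda I)s=-g,\qquad\|H\|\lesssim1,\qquad\|Hs\|\lesssim t^2.\tag{4.4}$$
The predicted decrease is $\delta=\lambda t^2+\frac12s^THs$. Suppose $0<\delta\le t$, which holds in all our applications for small tolerances. With $u=s/t$,
$$g+(\delta/t)u=-Hs+\frac{s^THs}{2t}\,u.$$
So Lemma 4.1 applies with $y_i=is$ and $D=\delta$, and every step $s$ has $\rho=1$. If in addition $\lambda\lesssim t$, then $\delta\lesssim t^3$. We may then take $D=\eta_1\delta$ instead, and every step has $\rho=\eta_1$.

The next lemma lets us choose the frozen subspace.

**Lemma 4.2 (Prescribing the subspace).** *Let $f$ be smooth, with $f(0)-\inf f\lesssim1$ and with second and third derivatives $\lesssim1$. Let $\|v\|=1$ and $\epsilon<\sigma_{\min}$. We can alter $f$ inside $\{x:v^Tx\le-3/4\}$ and choose $x_0$ so that AS.1 and AS.2 hold with $L\lesssim1$, and FAR2 reaches the origin with*
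$$\sigma_k=\sigma_{\min},\qquad \mathcal V=\operatorname{span}\{v\},$$
*and no refresh requested.*

*Proof.* Let $\ell\ge1$ be minimal with $\gamma_1^\ell\sigma_0\le\sigma_{\min}$. Put $\sigma_k=\max\{\sigma_{\min},\gamma_1^k\sigma_0\}$ and $x_k=-(\ell-k)v$. The hypotheses imply $\|\nabla f(0)\|\lesssim1$. For $k<\ell$, a patch of scale $1$ therefore makes $f$ affine near $x_k$, with gradient $-\sigma_kv$ and value $f(0)+\sigma_k+\dots+\sigma_{\ell-1}$.

At each of these points the predictor is $v$, with $\nabla m_k(v)=0$ and $\rho_k=1$. The first iteration stores $\operatorname{span}\{v\}$. ∎

**Remark 4.3.** Read literally, the pseudocode of [1] stores an empty basis when (2.2) holds in dimension one. For $d\ge2$, our results also hold under that reading. Append a variable $x'$ with unit vector $e'$, and add $x'^2/2$ to $f$. At $x_0$ prescribe
$$g_0=-\sigma_0v-e',\qquad H_0=ve'^T+e'v^T+he'e'^T,$$
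with $h$ a large constant. As $h\to\infty$, the one-dimensional predictor tends to zero and the $v$-component of its residual tends to $-\sigma_0$, so (2.2) fails. Dimension two gives the step $v$ and $\mathcal V=\operatorname{span}\{v,e'\}$. No later step has an $e'$-component.

## 5. Sharpness of the first-order bound

We start with the classical lower bounds [4, 6], in the form needed here.

**Lemma 5.1.** *For small $\epsilon$, $N_1\gtrsim\epsilon^{-3/2}$.*

*Proof.* Take $n=1$, $H=-\sigma_0t/2$ and $g=-\sigma_0t^2/2$. The predictor is the exact minimizer $s=t$, with $\lambda=\sigma_0t$ and $\delta\asymp t^3$. Use (4.4) with $D=\eta_1\delta$, so that $\sigma_k=\sigma_0$ throughout. The choice $t=2\sqrt{\epsilon/\sigma_0}$ gives $|g|=2\epsilon$. ∎

### 5.1. A predicted shift that is too small

**Lemma 5.2.** *For small $\epsilon$, $N_1\gtrsim\min\{\epsilon^{-2},C\epsilon^{-3/2}\}$.*

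*Proof.* Put $\nu=\min\{C,\epsilon^{-1/2}\}$. By Lemma 5.1 we may assume that $\nu$ exceeds a large constant. Put $\sigma=\sigma_{\min}$ and $\chi=(1+\nu^2)/(1+\nu^4)$, so that $1\le\nu^2\chi\le2$. For $p>0$, define
$$\widehat s=p\chi(1,\nu),\quad\lambda=\sigma\|\widehat s\|,\quad H=\lambda\operatorname{diag}(0,\nu^2-1),\quad g=-\lambda p(1,\nu).$$
Then $\lambda\asymp p/\nu$ and $\|g\|\asymp p^2$. Choose $p\asymp\sqrt\epsilon$ so that $\|g\|=2\epsilon$.

The residual $(H+\lambda I)\widehat s+g=\lambda p(\chi-1,\chi\nu^3-\nu)$ is orthogonal to $g$. By Theorem 2.1, $\widehat s$ is the predictor on $\operatorname{span}\{g\}$. The residual has norm at least $\sigma p\|\widehat s\|/2$, and $p/\|\widehat s\|\asymp\nu$. Thus (2.2) fails for large $\nu$.

The corrector is $s=p(1,1/\nu)$. It is admissible, because $H+\lambda I\succ0$ and
$$\|s\|/\|\widehat s\|=1/(\nu\chi)\in[\nu/2,\nu]\subset[c,C].$$
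Moreover $\|H\|\lesssim p\nu\lesssim1$, $\|Hs\|\lesssim p^2$ and $\delta\asymp p^3/\nu$.

Apply (4.4) with $D=\delta$, and then Lemma 4.2 with $v=-g/\|g\|$. Since $v^Ts>0$, the second modification does not affect the points $is$. FAR2 repeats the step $s$ at least $\lfloor1/\delta\rfloor\asymp\nu\epsilon^{-3/2}$ times. ∎

### 5.2. A predicted shift that is too large

The term $\sqrt{C/c}$ requires two effects at once. Long rejected correctors keep $\sigma_k$ of order $C$, while the accepted correctors are as short as $c$ allows. We obtain the long ones by placing eigenvalues of $H$ close to the negatives of selected shifts.

**Lemma 5.3.** *For small $\epsilon$, $N_1\gtrsim\min\{\epsilon^{-2},\sqrt{C/c}\,\epsilon^{-3/2}\}$.*

*Proof.* If $c\ge1/(4\gamma_2)$, then $\sqrt{C/c}\lesssim C$ and Lemma 5.2 applies. Otherwise put
$$R=\max\{1,\tfrac12\min\{C,\epsilon^{-1}\}\},\qquad\zeta=\max\{2c,\epsilon R/(2\gamma_2)\},\qquad\bar\sigma=R\sigma_{\min},$$
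$$\mu=\sqrt{2\epsilon\bar\sigma/\zeta},\qquad t=\zeta\mu/\bar\sigma,\qquad z=\mu/\sigma_{\min},\qquad D=\mu t^2.$$
Then $c<\zeta\le1/(2\gamma_2)$, $\mu\lesssim1$, $\mu t=2\epsilon$ and $D\le t\le1$. Also
$$1/D\asymp\sqrt{R/\zeta}\;\epsilon^{-3/2}\gtrsim\min\{\epsilon^{-2},\sqrt{C/c}\,\epsilon^{-3/2}\}.$$

*The intended run.* Start from $\sigma=\sigma_{\min}$. Reject the step whenever $\sigma<\bar\sigma$, and accept it with $\rho\ge\eta_2$ otherwise. Stop after $\lfloor1/D\rfloor$ acceptances. This rule fixes a finite set of values $\sigma\in[\sigma_{\min},\gamma_2\bar\sigma)$, each satisfying $t<\mu/(2\sigma)$. Let $\tau_1,\dots,\tau_m$ be the distinct values below $\bar\sigma$.

*The derivatives.* In $\mathbb R^{3+m}$, take $\mathcal V=\operatorname{span}\{e_2\}$ and
$$H=0\oplus\begin{pmatrix}-\mu&\theta_1z\\ \theta_1z&-\mu\end{pmatrix}\oplus\operatorname{diag}(h_1,\dots,h_m),\qquad g=-(\mu t,\alpha,0,\beta,\dots,\beta).$$

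For $\beta=0$ and $\alpha>0$, the predictor's subspace is $\operatorname{span}\{e_2,e_1\}$, and Lemma 2.2 applies. Its multiplier $\lambda(\sigma)$ is strictly increasing and does not depend on the $h_j$. For $\beta>0$, set
$$h_j=-\lambda(\tau_j)+\beta/z.$$
The projected problem keeps the form of Lemma 2.2, with $(p,h)$ changed by $O(\beta^2)$. Since the root of (2.1) is simple, the new multiplier is $\lambda(\sigma)+O(\beta^2)$ for fixed $\alpha$. Component $3+j$ of the corrector is therefore
$$\frac{\beta}{\lambda(\sigma)-\lambda(\tau_j)+\beta/z+O(\beta^2)}.$$
As $\beta\downarrow0$, this tends to $z$ if $\sigma=\tau_j$, and to $0$ otherwise.

Let first $\beta\downarrow0$ and then $\alpha\downarrow0$. The multiplier tends to $\mu$, and the shifted $2\times2$ block tends to a nonsingular matrix. Hence
$$\|\widehat s\|\to\frac\mu\sigma,\qquad s\to\begin{cases}te_1+ze_{3+j},&\sigma=\tau_j,\\ te_1,&\sigma\ge\bar\sigma.\end{cases}\tag{5.1}$$

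*The tests.* The third component of $\nabla m(\widehat s)$ tends to
$$\theta_1z\sqrt{\mu^2/\sigma^2-t^2}>\tfrac12\theta_1\mu^2/\sigma^2,$$
so (2.2) fails. Also $s^T(H+\lambda I)s=-g^Ts\to\mu t^2>0$.

If $\sigma\ge\bar\sigma$, the limit of $\|s\|/\|\widehat s\|$ lies in $[\zeta,1/2)$. If $\sigma<\bar\sigma$, it lies in $(1,R+1/2)$, and in that case $1<R\le C/2$. Both intervals are contained in $(c,C)$. Only finitely many $\sigma$ occur, so suitable $\alpha,\beta>0$ make every corrector admissible.

*The function.* Let $y_i$ be the sum of the first $i$ steps that we intend to accept. By (5.1), we may choose $\alpha,\beta$ so that Lemma 4.1 applies with $u=e_1$. Each of these steps has $\rho=D/\delta\to1$.

For the other steps, $\|s\|\lesssim\mu$ and $\delta\lesssim\mu^3$. Taylor's theorem gives $f(y_i+s)-f(y_i)>-K\mu^3$ for some $K\lesssim1$. Let $Z$ project on the last $m$ coordinates, and add
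$$K\mu^3\big(1-\psi(\|Zx\|/z)\big)$$
to $f$. This term and its first three derivatives are $\lesssim1$. By (5.1), it vanishes near every $y_i$ and equals $K\mu^3$ at every trial point that we intend to reject. Those steps now increase $f$.

Finally, apply Lemma 4.2 with $v=e_2$. The intended iterates and trial points have second coordinate close to zero, so they are unaffected. FAR2 follows the intended run, with $\|g_k\|\ge2\epsilon$ throughout. ∎

Theorem 3.4 and Lemmas 5.2 and 5.3 give the main result.

**Theorem 5.4.** *Let $L\ge L_*$ and let $\epsilon$ be small. Uniformly in $0\le c\le1\le C\le\infty$ and $d\ge1$,*
$$N_1\asymp\min\{\epsilon^{-2},\ (C+\sqrt{C/c}\,)\,\epsilon^{-3/2}\}.$$

## 6. Refreshing the approximation space

The examples above use a poor frozen subspace. We now show that the order $\epsilon^{-2}$ persists with large, freshly computed polynomial Krylov spaces.

**Theorem 6.1.** *Let $\epsilon$ be small, $C\ge\epsilon^{-1/2}$ and $d\le(5\theta_1\epsilon)^{-2/3}$. There is a function on $\mathbb R^{d+2}$, satisfying AS.1 and AS.2 with $L\lesssim1$ and $x_0=0$, with the following properties.*

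1. *FAR2 computes $\gtrsim\epsilon^{-2}$ correctors. This holds for every $c\in[0,1]$, and also if refreshes are forced at any set of iterations.*
2. *AR2 with the exact minimizer of (1.2) reaches gradient norm at most $\epsilon$ in one iteration.*

*Proof.* Put $\sigma=\sigma_0$ and $\kappa=1/(2\sqrt d)$. Let $B$ be the symmetric tridiagonal matrix of order $d+1$ with diagonal $(1,2,\dots,2)$ and off-diagonal $(-\kappa,-1,\dots,-1)$. Its leading block $B_j$ has determinant $j-\kappa^2(j-1)\in(0,j]$, so $B\succ0$.

The solution of $B_jw^{(j)}=2\epsilon e_1$ is
$$w^{(j)}_1=\frac{2\epsilon}{1-\kappa^2(j-1)/j},\qquad w^{(j)}_l=\kappa w^{(j)}_1\,\frac{j+1-l}{j}\quad(2\le l\le j).$$
Its norm increases with $j$ and lies in $[2\epsilon,3\epsilon]$. Put $\lambda=\sigma\|w^{(d)}\|$.

*The predictors.* First take the Hessian $B-\lambda I$ and the gradient $-2\epsilon e_1$. Then $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j\}$. Let $\lambda^{(j)}$ be the multiplier on $\mathcal K_j$, for $j\le d$.

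Theorem 2.1 gives $\lambda^{(d)}=\lambda$. Also $\lambda^{(j)}\le\lambda$, since a larger multiplier would give a minimizer shorter than $\|w^{(j)}\|\le\lambda/\sigma$. Each predictor thus has norm at most $3\epsilon$.

The matrix $B_j+(\lambda^{(j)}-\lambda)I$ is positive semidefinite and has $e_1$ in its range. None of its eigenvectors is orthogonal to $e_1$, so it is positive definite. By Cramer's rule, the residual norm is
$$\frac{2\epsilon\kappa}{\det(B_j+(\lambda^{(j)}-\lambda)I)}\ge\frac{2\epsilon\kappa}{\det B_j}\ge\frac{\epsilon}{d^{3/2}}\ge5\theta_1\epsilon^2>\tfrac12\theta_1(3\epsilon)^2.$$
So (2.2) fails for every $j\le d$.

*The corrector.* Append one coordinate and set
$$H=(B-\lambda I)\oplus(-\lambda+\beta/\sqrt\epsilon),\qquad g=-(2\epsilon e_1,\beta).$$
The moments $g^TH^lg$ change by $O(\beta^2)$. The Lanczos process does not break down in its first $d$ steps at $\beta=0$, so its coefficients depend smoothly on these moments. For sufficiently small $\beta>0$, all $d$ tests therefore still fail, and the last multiplier is $\lambda_\beta=\lambda+O(\beta^2)$.

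Consequently $H+\lambda_\beta I\succ0$, and the corrector satisfies $s\to(w^{(d+1)},\sqrt\epsilon)$ as $\beta\downarrow0$. The limit of $\|s\|/\|\widehat s\|$ lies in $(1,\epsilon^{-1/2})$, so $s$ is admissible.

We have $t=\|s\|\asymp\sqrt\epsilon$, $\lambda_\beta\lesssim\epsilon$ and $\delta\asymp\epsilon^2$. Also $\|Hs\|\le\|g\|+\lambda_\beta t\lesssim t^2$. Apply (4.4) with $D=\eta_1\delta$. The triple $(g_k,H_k,\sigma_k)$ is then constant for $\lfloor1/D\rfloor$ iterations, and a refresh only reproduces the stored space. This proves 1.

*The exact step.* For $\lambda'=4\sigma\epsilon>\lambda$ and sufficiently small $\beta$, we have $H+\lambda'I\succ0$ and $\|(H+\lambda'I)^{-1}g\|<4\epsilon$. The exact minimizer $s^*$ therefore has multiplier below $\lambda'$, so $\|s^*\|<4\epsilon\le t/8$. By (4.3), it has $\rho=1$, and $\|\nabla f(s^*)\|=\sigma\|s^*\|^2\le\epsilon$. This proves 2. ∎

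**Remark 6.2.** The experiments in [1] use $\theta_1=\eta_1=0.1$, $C=10^{20}$ and $d\le50$. With $\sigma_0=1$, the proof applies to every $\epsilon\in[10^{-40},10^{-4}]$, with an absolute constant $L$. It gives $D\le\epsilon^2/2$, and hence at least $\epsilon^{-2}$ iterations.

## 7. Discussion and conclusions

The factor $C^3c^{-2}$ in the analysis of FAR2 can be lowered to $\min\{C+\sqrt{C/c},\epsilon^{-1/2}\}$, and no further. The subspace prediction alone guarantees the order $\epsilon^{-2}$, and any improvement on it comes from (1.4). For a given $C$, all choices $c\in[1/C,1]$ have the same first-order complexity.

These are worst-case statements, and several examples rely on finely tuned eigenvalues. They do not conflict with the good performance reported in [1]. We have not determined the sharp dependence of FAR2-SO on a finite $C$, or the largest $d$ for which Theorem 6.1 holds.

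## Appendix A. Second-order optimality points

FAR2-SO [1, Appendix A] differs from Algorithm 2.1 in three ways.

* Termination also requires $\lambda_{\min}(H_k)\ge-\epsilon_H$.
* Wherever (2.2) is required, so is
$$\lambda_{\min}(\nabla^2m_k(s))\ge-\theta_2\|s\|,\qquad\theta_2>0.\tag{A.1}$$
* Admissibility requires $A_k\succ0$ in place of $s_k^TA_ks_k>0$.

Let $N_2$ be its worst-case number of iterations. Lemmas 3.1, 3.3 and 4.2 and the bound $\sigma_k\lesssim C$ hold with the same proofs. We shall use
$$H_k+\sigma_k\|s\|I\preceq\nabla^2m_k(s)\preceq H_k+2\sigma_k\|s\|I.\tag{A.2}$$
The theorem in [1, Appendix A] is printed with $\epsilon_H^{-2}$. Its proof gives $\epsilon_H^{-3}$, which is the correct order for fixed $0<c\le1\le C<\infty$.

**Theorem A.1.** *Let $L\ge L_*$ and $1\le C<\infty$, and let $\epsilon,\epsilon_H$ be small. Uniformly in $c\in[0,1]$ and $d\ge1$,*
$$N_2\asymp\min\{c^{-1/2}\epsilon^{-3/2},\epsilon^{-8/5}\}+\min\{c^{-2}\epsilon_H^{-3},\epsilon_H^{-4}\},$$
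*where the constant in the upper bound may also depend on $C$.*

*Proof of the upper bound.* Here constants may depend on $C$. Then $\sigma_k\asymp1$, and (3.1) gives $\lambda_k\lesssim1$. Consider a successful iteration after which the method does not stop.

For a cubic step, (3.2), (A.1) and (A.2) give $\|g_{k+1}\|\lesssim\|s_k\|^2$ and $-\lambda_{\min}(H_{k+1})\lesssim\|s_k\|$. Thus $\delta_k\gtrsim\min\{\epsilon^{3/2},\epsilon_H^3\}$.

For a corrector, the failure of the predictor itself forces a decrease. Since $A_k\succ0$, the predictor satisfies (A.1) by (A.2). It must therefore violate (2.2), so $r=A_k\widehat s_k+g_k$ has $\|r\|\gtrsim\lambda_k^2$. From $s_k=\widehat s_k-A_k^{-1}r$ and $r\perp\widehat s_k$ we get
$$s_k^TA_ks_k=\widehat s_k^TA_k\widehat s_k+r^TA_k^{-1}r\ge\frac{\|r\|^2}{L+\lambda_k}\gtrsim\lambda_k^4.$$
Together with (3.3) and (1.4), this gives
$$\delta_k\gtrsim\max\{c^2\lambda_k^3,\lambda_k^4\}.\tag{A.3}$$
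Condition (1.4) also gives $\|s_k\|\lesssim\lambda_k$. There are two cases.

**a)** $\lambda_{\min}(H_{k+1})<-\epsilon_H$. Then $\epsilon_H<\lambda_k+L\|s_k\|\lesssim\lambda_k$, so $\delta_k\gtrsim\max\{c^2\epsilon_H^3,\epsilon_H^4\}$.

**b)** $\|g_{k+1}\|>\epsilon$. Then (3.4) gives $\lambda_k\|s_k\|\gtrsim\epsilon$, so $\delta_k\gtrsim\epsilon^2/\lambda_k$. Eliminating $\lambda_k$ with (A.3) yields $\delta_k^4\gtrsim c^2\epsilon^6$ and $\delta_k^5\gtrsim\epsilon^8$.

AS.2 and Lemma 3.3 now give the upper bound.

*Proof of the lower bound.* The example of Lemma 5.1 also satisfies (A.1). With $t=2\sqrt{\epsilon/\sigma_0}$ or $t=4\epsilon_H/\sigma_0$, it gives $N_2\gtrsim\epsilon^{-3/2}+\epsilon_H^{-3}$. This settles the case $c>1/2$.

Let $c\le1/2$, $\sigma=\sigma_{\min}$, and let $\lambda>0$ be small. Put
$$\zeta=\max\{c,3\theta_1\sqrt\lambda/\sigma\}\le\tfrac12,\qquad p=\zeta\lambda/\sigma,\qquad\widehat s=\big(\xi,\ \tfrac34p,\ p\sqrt\lambda(\lambda+\tfrac14)\big).$$
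Choose $\xi>0$ so that $\|\widehat s\|=\lambda/\sigma$. Since $\lambda/\sigma\ge2p$, we have $\xi^2\ge3p^2$. Define
$$a=\frac{\lambda p^2(1-2\lambda)}{8\xi^2},\qquad A=\operatorname{diag}(a,\lambda,1),\qquad H=A-\lambda I,\qquad g=-p(0,\lambda,\lambda^{3/2}).$$
Then $0<a\le\lambda/24$, so $A\succ0$ and $\lambda_{\min}(H)<-\lambda/2$.

The residual is $r=A\widehat s+g=(a\xi,-\lambda p/4,p\sqrt\lambda/4)$. It satisfies $r^Tg=0$ and
$$r^T\widehat s=\lambda p^2\Big(\frac{1-2\lambda}8-\frac3{16}+\frac\lambda4+\frac1{16}\Big)=0.$$
By Theorem 2.1, $\widehat s$ is the predictor when $\mathcal V=\operatorname{span}\{\widehat s\}$. It violates (2.2), because $\|r\|\ge p\sqrt\lambda/4\ge\frac34\theta_1\|\widehat s\|^2$.

The corrector is $s=p(0,1,\lambda^{3/2})$. It is admissible, since $\|s\|/\|\widehat s\|=\zeta\sqrt{1+\lambda^3}\in[c,1]$. Moreover,
$$\|Hs\|\le p\lambda^{3/2}\lesssim p^2,\qquad\delta\asymp\lambda p^2\asymp\max\{c^2\lambda^3,\lambda^4\}.$$
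Apply (4.4) with $D=\delta$. Then apply Lemma 4.2 with $v=\widehat s/\|\widehat s\|$, noting that $v^Ts>0$. Unless $(g,H)$ passes the stopping test, the method repeats $s$ at least $\lfloor1/\delta\rfloor$ times.

The choice $\lambda=2\epsilon_H$ gives the second term of the theorem. For the first, choose $\lambda$ so that $\lambda p=2\epsilon$. Then $\|g\|>\epsilon$, $\lambda\asymp\min\{\sqrt{\epsilon/c},\epsilon^{2/5}\}$ and $1/\delta\asymp\lambda/\epsilon^2$. ∎

**Remark A.2.** The exponents $8/5$ and $4$ are caused by freezing. Suppose the polynomial Krylov space is refreshed at every iteration. When $A_k\succ0$, the predictor is then a conjugate gradient iterate for $A_ks=-g_k$, started at zero. The norms of these iterates increase [13], so $\|\widehat s_k\|\le\|s_k\|$. The proof of the upper bound applies with $c$ replaced by $1$. For fixed finite $C$ it gives $O(\epsilon^{-3/2}+\epsilon_H^{-3})$, even when $c=0$.

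Unlike FAR2, the second-order variant has no polynomial bound without the upper safeguard.

**Theorem A.3.** *Let $L\ge L_*$, $C=\infty$, $c\in[0,1]$ and $d\ge1$, and let $\epsilon,\epsilon_H$ be small. With $M=\lfloor(2\epsilon_H)^{-3}\rfloor$,*
$$N_2\ge(2^M-1)/\log_2\gamma_2 .$$

*Proof.* Put $\mu=2\epsilon_H$ and $\vartheta=\min\{1/2,(\gamma_2-1)/3\}$. Fix a smooth $w:\mathbb R\to[-1,2]$ with bounded derivatives such that
$$w(y)=-y^2/2\ \ (|y|\le\tfrac14),\qquad w(y)=-\tfrac12\ \ (|y-1|\le\vartheta),\qquad w(y)=2\ \ (y\ge1+2\vartheta).$$
For $y=(y_0,\dots,y_M)$ and $z\in\mathbb R^2$, let
$$F(y,z)=\mu^3\sum_{j=0}^Mw(y_j/\mu)+\tfrac12(z_1^2+3z_2^2).$$
Then $F\ge-2$, and its second and third derivatives are $\lesssim1$.

We construct $M$ stages, starting at the origin with $\sigma=\sigma_{\min}$ and $\mathcal V=\operatorname{span}\{e_0\}$. Each stage consists of rejections followed by one acceptance. Stage $i$ starts at a point with
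$$|y_0|+\|z\|\lesssim\mu^2,\qquad|y_j-\mu|<\vartheta\mu\ \ (1\le j<i),\qquad y_j=0\ \ (j\ge i).\tag{A.4}$$
There $\nabla^2F$ is diagonal. Its smallest entry is $-\mu<-\epsilon_H$, attained in particular at $y_0$ and $y_i$.

*One stage.* Let $\sigma$ be the parameter at the start of stage $i$, and put $r=\theta_1\mu^2/\sigma^2$. Let $\sigma^*$ be the largest number $\gamma_2^l\sigma$, with integer $l\ge0$, that does not exceed $\mu/(2r)$. It exists for small $\mu$. For $\tau=\sigma,\gamma_2\sigma,\dots,\sigma^*$, put $\xi(\tau)=\sqrt{\mu^2/\tau^2-r^2}$. Then
$$\xi(\tau)\ge\frac{\mu}{2\tau},\qquad\xi(\sigma^*)\le2\gamma_2r,\qquad\xi(\tau)\ge\gamma_2\xi(\sigma^*)\quad(\tau<\sigma^*).$$
Prescribe the gradient
$$g=-\big(\alpha e_0+\kappa\alpha e_i,\ \beta,\ \beta\big),\qquad\kappa=\mu/\xi(\sigma^*),\qquad\beta=(2+\mu)r/\sqrt2,$$
and let $\alpha\downarrow0$.

By Lemma 2.2, the multiplier for the parameter $\tau$ tends to $\mu$ from above, so $H+\lambda I\succ0$. The $y_0$-component of the predictor is $\alpha/(\lambda-\mu)\to\xi(\tau)$. The $z$-part of its residual tends to $\beta(-1,1)/(2+\mu)$. This limit has norm $r>\frac12\theta_1\mu^2/\tau^2$, so (2.2) fails.

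The corrector has $y_0$-component tending to $\xi(\tau)$ and $y_i$-component tending to $\kappa\xi(\tau)$. Its $z$-part has norm $\lesssim r$, and its other components vanish. Since $\kappa\gtrsim1/\mu$, it is longer than the predictor and hence admissible.

For sufficiently small $\alpha$ there are two cases.

* If $\tau<\sigma^*$, the trial point has $y_i>(1+2\vartheta)\mu$. Then $F$ increases by at least $\mu^3-O(\mu^4)$, and the step is rejected.
* If $\tau=\sigma^*$, the trial point has $|y_i-\mu|<\vartheta\mu$. The actual and predicted decreases are both $\mu^3/2+O(\mu^4)$, so $\rho\ge\eta_2$.

For small $\mu$, the next stage starts with
$$\sigma'\ge\gamma_1\sigma^*\ge\frac{\gamma_1\sigma^2}{2\gamma_2\theta_1\mu}\ge\frac{2\sigma^2}{\sigma_{\min}}.\tag{A.5}$$
The accepted step changes $y_0$ and $z$ by $\lesssim r$. By (A.5), the values of $r$ decrease geometrically and sum to $\lesssim\mu^2$. Thus (A.4) holds at every stage with one constant.

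*The function.* At each iterate, both $\|\nabla F\|$ and $\|g\|$ are $\lesssim\mu^2$. Patches of scale $\vartheta\mu$ with affine $q$ therefore install the prescribed gradients, without changing the values or Hessians at the iterates. These patches are disjoint and miss all rejected trial points. Every iterate and trial point has $y_0\ge0$, so Lemma 4.2 with $v=e_0$ supplies the initial state.

By (A.5), after $M$ stages $\log_2(\sigma/\sigma_{\min})\ge2^M-1$. Each iteration multiplies $\sigma$ by at most $\gamma_2$, which proves the bound. ∎

## References

[1] S. Bellavia, D. Palitta, M. Porcelli and V. Simoncini, *Regularized methods via cubic model subspace minimization for nonconvex optimization*, arXiv:2306.14290.

[2] E. G. Birgin and J. M. Martínez, *The use of quadratic regularization with a cubic descent condition for unconstrained optimization*, SIAM J. Optim., 27 (2017).

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

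[4] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010).

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint, *Adaptive cubic regularisation methods for unconstrained optimization. Part I: motivation, convergence and numerical results*, Math. Program., 127 (2011).

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint, *Complexity bounds for second-order optimality in unconstrained optimization*, J. Complexity, 28 (2012).

[7] C. Cartis, N. I. M. Gould and Ph. L. Toint, *An example of slow convergence for Newton's method on a function with globally Lipschitz continuous Hessian*, Technical Report RAL-TR-2013-004, 2013.

[8] C. Cartis, N. I. M. Gould and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180.

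[9] C. Cartis, N. I. M. Gould and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, 2022.

[10] F. E. Curtis, D. P. Robinson and M. Samadi, *An inexact regularized Newton framework with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization*, IMA J. Numer. Anal., 39 (2019).

[11] Y. Jiang, N. Marumo, B. Jiang and A. Takeda, *The price of adaptivity for trust region methods in nonconvex optimization*, arXiv:2612.08428.

[12] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006).

[13] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983).
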